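\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbf E}
\newcommand{\T}{\mathbb T}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\PNR}{\mathrm{PNR}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eop}{\hfill{\small$\blacksquare$}\par\smallskip}

\begin{document}

\title{Capacity of Multiband Gaussian Channels With Peak-to-Average-Power-Ratio Constraint: The Penalty in Decibels to First Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Shannon's peak-limited channel, and its peak-to-average-power-ratio (PAPR) constrained version, when the noise is white and the real input has its spectrum in an arbitrary finite union of bands. The loss relative to Shannon's formula is then unbounded and depends on the placement of the bands. We show that it is governed by an optimization over a single pulse, in which out-of-band leakage is allowed and charged logarithmically. For every spectral mask, SNR and PAPR constraint, this gives a formula for the spectral efficiency whose error is doubly logarithmic in the optimal values, on average over submasks. In particular, the high-SNR penalty of a peak constraint, in decibels, is determined up to an additive term of the order of its own logarithm. The constants do not depend on the number, widths or positions of the bands. They are large, so the numerical bounds for a single band are not improved.
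\end{abstract}

\section{Introduction}
Shannon \cite{Shannon} showed that the bandlimited Gaussian channel (BLGC)
\begin{equation}\label{ch}
Y(t)=X(t)+Z(t),
\end{equation}
with bandwidth $W$, in-band noise power $N_0W$ and average power (AP) constraint $P$, has capacity
\begin{equation}\label{sh}
W\log(1+\SNR),\qquad \SNR\triangleq P/(N_0W).
\end{equation}
For a peak power (PP) constraint $|X(t)|\le A$ he obtained only bounds. They place the high-SNR factor in front of $\PNR\triangleq A^2/(N_0W)$ between $2/(\pi e^3)$ and $2/(\pi e)$. Shamai \cite{Shamai} raised the lower bound by changing the pulse of a pulse amplitude modulation (PAM) ensemble. Wang, Zhou and Zhang \cite{WZZ} optimized the pulse further and treated a PAPR constraint $r$. They bounded the loss relative to (\ref{sh}) by a finite gap which vanishes as $r\to\infty$, and left the optimal pulse open. Volume methods are used in \cite{HJC,PS}; the factor $0.15$ reported in \cite{PS} rests on Monte Carlo evaluation and a conjecture.

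These results concern one band. If the spectrum of $X(t)$ is confined to several bands, as in carrier aggregation, we call (\ref{ch}) a multiband Gaussian channel (MBGC). Formula (\ref{sh}) sees only the total width of the bands, but the peak of a waveform depends on the arithmetic of their positions. This raises two questions. What determines the cost of a peak constraint? Is pulse optimization only a source of lower bounds, or does it govern the capacity itself?

A related topic is the geometry of trigonometric polynomials with prescribed frequencies. Pisier \cite{PisierSidon} characterized Sidon sets, for which peaks are as large as possible. His $K$-convexity inequality \cite{Pisier}, applied to such polynomials by Bourgain and Milman \cite{BM}, compares volume with mean width. It loses a logarithm of the dimension, however, and this diverges with the block length. Additive combinatorics was brought to the PAPR problem by Boche and Farrell \cite{BF}, for worst-case tone reservation. We know of no published capacity bounds that match for general masks.

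In this paper we answer both questions to first order in decibels. Sec.~II defines an index $\lambda$ by optimizing one pulse, and shows that the pre-SNR factor is essentially $\min\{1,r/\lambda\}$, averaged over the parts of the mask. The lower bound turns a leaking pulse into a strictly in-band ensemble. The upper bound, which is the main step, shows that if no good pulse exists then no good input of any kind exists. Sec.~III evaluates the result for specific masks. It shows that leakage cannot be left out of the optimization, and that the power penalty of $k$ bands can be $k^{1/d+o(1)}$ for each positive integer $d$. Sec.~IV concludes.

\section{Capacity Bounds for PAPR-MBGC}
Logarithms are natural, and $c$ denotes positive absolute constants which may change from line to line. A \emph{mask} is a finite union $\Omega=-\Omega$ of compact intervals, of total length $|\Omega|=2W>0$. The noise has two-sided spectral density $N_0/2$. A real random waveform is admissible if its paths are continuous, have spectrum in $\Omega$, and
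\[
X^2(t)\le rP\ \text{ for all }t,\qquad \limsup_{T\to\infty}\frac1T\,\E\int_0^TX^2(t)\,dt\le P .
\]
The capacity $C$ is the supremum, over admissible $X$, of $\liminf_T T^{-1}I(X;Y_{[0,T]})$. For $r\le1$ this is the PP-MBGC with $\PNR=r\,\SNR$.

For a real pulse $g\in L_1\cap L_2$ let $E_\Omega(g)=\int_\Omega|\hat g|^2$. Define the \emph{index}
\begin{equation}\label{index}
\lambda(\Omega)\triangleq\inf_{g:\,E_\Omega(g)>0}\ \frac{|\Omega|\,\|g\|_1^2}{E_\Omega(g)}\left(1+\log\frac{\|g\|_2^2}{E_\Omega(g)}\right).
\end{equation}
For an in-band pulse the second factor is one. The first factor is then a lower bound on the PAPR of PAM with $2W$ independent, identically distributed, symmetric symbols per second. The index is at least one and is unchanged by dilation. Also
\begin{equation}\label{mono}
\lambda(\Omega')\ge\lambda(\Omega)\,|\Omega'|/|\Omega|\qquad(\Omega'\subset\Omega).
\end{equation}
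A mask may have good and bad parts, so we use the nonincreasing \emph{profile}
\[
\lambda_\Omega(\delta)\triangleq\sup\{\lambda(\Omega'):\ \Omega'\subset\Omega\text{ a mask},\ |\Omega'|\ge\delta|\Omega|\},\qquad 0<\delta\le1 .
\]
If $\Omega\subset[-F,F]$, the pulse with $\hat g(f)=(1-|f|/2F)_+$ gives
\begin{equation}\label{span}
\lambda_\Omega(\delta)\le4\log\frac{8F}{\delta W},
\end{equation}
so the integrals below are finite.

\emph{Theorem 1}: For every mask $\Omega$, every $\SNR>0$ and every $r>0$,
\[
\left|\frac CW-\int_0^1\log\left(1+\min\Big\{1,\frac r{\lambda_\Omega(\delta)}\Big\}\SNR\right)d\delta\right|\le c\int_0^1\log\big(2+\log\lambda_\Omega(\delta)\big)\,d\delta .
\]

Let the \emph{penalty} $\Pi$ of the PP-MBGC be the upper or the lower limit of $\log\PNR-C/W$ as $\PNR\to\infty$. Theorem 1 and Jensen's inequality give
\begin{equation}\label{pen}
|\Pi-\Pi_0|\le c\log(2+\Pi_0),\qquad \Pi_0\triangleq\int_0^1\log\lambda_\Omega(\delta)\,d\delta .
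\end{equation}
The next result describes the PAPR needed to approach (\ref{sh}).

\emph{Theorem 2}: Let $0<\delta\le1/2$ and $\lambda=\lambda_\Omega(\delta)$. If $r\ge c\lambda\log^3(2\lambda/\delta)$, then
\[
C/W\ge(1-\delta)\log(1+\SNR)-4\sqrt\delta .
\]
Conversely, for every $r>0$,
\[
C/W\le(1-\delta)\log\Big(1+\frac{\SNR}{1-\delta}\Big)+c\sqrt{\frac{r\,\SNR}{\lambda}}\,\log^4(2\lambda).
\]

Besides standard facts about Gaussian measures and channels, we use four published results. Here $\T=\mathbb R/\mathbb Z$.
\begin{itemize}
\item[R1)] \emph{Gaussian correlation} \cite{Royen}: under a centered Gaussian law, an intersection of symmetric convex sets has probability at least the product of their probabilities.
\item[R2)] \emph{Balog--Szemer\'edi--Gowers and Pl\"unnecke--Ruzsa} \cite[Chs.~2, 6]{TV}: if $U\subset\T$ is a finite union of arcs, $K\ge2$ and $\|1_U*1_U\|_2^2\ge|U|^3/K$, then some finite union of arcs $U'\subset U$ has $|U'|\ge K^{-c}|U|$ and $|U'-U'-U'|\le K^c|U'|$. This is the statement for finite groups, applied to the cells of a fine grid.
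\item[R3)] \emph{Sudakov} \cite{Pisier}: $m$ centered jointly Gaussian variables at mutual $L_2$ distance at least $d$ have expected maximum at least $d\sqrt{\log m}/c$.
\item[R4)] \emph{Talagrand} \cite{Tal}: a random vector $V$ can be coupled with a standard Gaussian vector $Z'$ so that $\E|V-Z'|^2\le2D(V\|Z')$.
\end{itemize}

We first pass to periodic signals. Put $s=\SNR$ and $\mathrm e(t)=e^{2\pi it}$. All sets of integer frequencies below are finite and symmetric. Let $\mathcal E_\Lambda$ be the space of real trigonometric polynomials on $\T$ with frequencies in $\Lambda$. Let $G\in\mathcal E_\Lambda$ have independent $\mathcal N(0,1/|\Lambda|)$ coordinates in an orthonormal basis, and let $G_S$ be its component on $S\subset\Lambda$. Define
\[
C(\Lambda)=\frac2{|\Lambda|}\sup\big\{I(X;X+G):\ X\in\mathcal E_\Lambda,\ \E\|X\|_2^2\le s,\ \|X\|_\infty^2\le rs\big\}.
\]
For real $h\in L_2(\T)$ define the \emph{gain} and the index by
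\[
\gamma_S(h)=\frac1{|S|}\sum_{f\in S}|\hat h(f)|^2,\qquad
\lambda(S)=\inf_h\frac{\|h\|_1^2}{\gamma_S(h)}\Big(1+\log\frac{\|h\|_2^2}{|S|\gamma_S(h)}\Big).
\]
Inequality (\ref{mono}) holds for this index too. Let $\Lambda_T^-$ and $\Lambda_T^+$ consist of the integers $f$ for which $f/T+[-T^{-1/2},T^{-1/2}]$ is contained in $\Omega$ and meets $\Omega$, respectively. Both sets have size $2WT(1+o(1))$.

\emph{Lemma 1}: a) $\limsup_TC(\Lambda_T^-)\le C/W\le\liminf_TC(\Lambda_T^+)$.

b) The mask $\Omega_S=S+[-\frac12,\frac12]$ satisfies $\lambda(S)/7\le\lambda(\Omega_S)\le3\lambda(S)$.

\emph{Proof}: a) Write $\mathcal I(U)=I(U;U+Z)$ on a given time interval. Split the noise into independent parts of relative powers $1-a$ and $a$. Data processing and concavity of mutual information in the SNR give
\begin{equation}\label{pert}
\mathcal I(U+V)\le\frac{\mathcal I(U)}{1-a}+\frac{\E\int V^2}{aN_0}.
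\end{equation}
Let $v$ be $1_{[0,T]}$ convolved with the Fej\'er kernel of spectrum $[-T^{-1/2},T^{-1/2}]$. Then $v\ge0$, $\sum_kv(t-kT)=1$ and $\int_0^T(1-v)=o(T)$.

If $X$ is admissible, then $\sum_k(Xv)(t+kT)$ has frequencies in $\Lambda_T^+/T$ and obeys the peak constraint. On $[0,T]$ it differs from $X$ by at most $2\sqrt{rP}(1-v)$. Conversely, let $X_k$ be independent copies of a feasible periodic input on $\Lambda_T^-/T$. Then $\sum_kv(t-kT)X_k(t)$ is admissible by convexity, and it is equally close to $X_k$ on the $k$th block. In both cases apply (\ref{pert}), and let $T\to\infty$ and then $a\to0$. Factors $1+o(1)$ in the power and the noise level are removed by scaling the input and using concavity again.

b) Let $\hat\varphi(f)=(1-2|f|)_+$, so that $\varphi\ge0$ and $\sum_k\varphi(t+k)=1$. For periodic $h$, the pulse $h\varphi$ has the same $L_1$ norm as $h$, and one third of its in-band and total energies. This proves the upper bound.

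Given $g$, the periodic function $\sum_kg(t+k)\mathrm e(-\theta(t+k))$ has Fourier coefficients $\hat g(f+\theta)$ and $L_1$ norm at most $\|g\|_1$. Take $\theta$ uniform on $[-\frac12,\frac12]$, and let $h$ be the real or the imaginary part with equal probability. The expected in-band and total energies of $h$ are half those of $g$. Hence some $h$ has
\[
|S|\gamma_S(h)\ge E_{\Omega_S}(g)\Big(\frac14+\frac{\|h\|_2^2}{2\|g\|_2^2}\Big).
\]
This gives $\lambda(S)\le4(1+\log2)\lambda(\Omega_S)$.\eop

Both capacity bounds use the following \emph{covering procedure}. Start from a set $S_0$ and $H_0=0$. At step $i$ choose an even function $a_i:S_i\to[0,1]$, depending only on $S_i$, with mean $\bar a_i>0$ over $S_i$. Extend it by zero, and put $H_{i+1}=H_i+a_i$ and $S_{i+1}=\{f\in S_0:H_{i+1}(f)<1\}$.

\emph{Lemma 2}: For $0<\delta\le1$, there are finitely many steps with $|S_i|\ge\delta|S_0|$, and over these steps $\sum\bar a_i\le1+2\log(2/\delta)$.

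\emph{Proof}: The quantity $\Psi_i=\sum_{S_i}(2-H_i)$ lies between $|S_i|$ and $2|S_i|$, and $\Psi_{i+1}\le\Psi_i-\bar a_i|S_i|\le\Psi_ie^{-\bar a_i/2}$. The $\bar a_i$ take finitely many positive values, each at most one.\eop

\subsection{Capacity Lower Bound}
We condition a Gaussian signal on a convex event of probability $e^{-O(|\Lambda|)}$, as in \cite{Gluskin} and \cite[Remark~2]{PW}. The pulses serve to show that such an event controls the peak at all times, however high the frequencies are.

\emph{Lemma 3}: Let $y\ge1$, $0<\delta\le1/2$ and $\ell=\log(2y/\delta)$. Every $\Lambda$ has a subset $D$ such that
\[
\Pr\{\|G_D\|_\infty^2\le cy\ell^3\}\ge e^{-\delta|\Lambda|},
\]
and either $|\Lambda\setminus D|\le\delta|\Lambda|$ or $\lambda(\Lambda\setminus D)\ge y$.

\emph{Proof}: Run the covering procedure from $S_0=\Lambda$ while $|S_i|>\delta|\Lambda|$ and $\lambda(S_i)<y$. We describe one step, with $S=S_i$ and $N=|S|$. Choose $h$ with
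\[
\|h\|_1=1,\qquad\gamma=\gamma_S(h),\qquad\|h\|_2^2=N\gamma e^L,\qquad 1+L\le y\gamma .
\]
The function $x(t)=(N\sqrt\gamma)^{-1}\sum_S\hat h(f)\mathrm e(ft)$ has $|x|\le1$ and $\int hx=\sqrt\gamma$. Let $U=\{|x|>\sqrt\gamma/2\}$. Then $\int_U|h|\ge\sqrt\gamma/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{level}
|U|\ge e^{-L}/(4N).
\end{equation}
For $U'\subset U$ of positive measure, $k_{U'}=\sgn(x)1_{U'}/|U'|$ has gain at least $(\int k_{U'}x)^2\ge\gamma/4$. Therefore
\[
\|1_U*1_U\|_2^2\ge|U|^4\sum_S|\hat k_U|^4\ge|U|^3/K,\qquad K=64y^2e^L .
\]
Take $U'$ from R2, and put $k_i=k_{U'}$, $B=U'-U'-U'$ and $a_i=|\hat k_i|^2$ on $S$. Then $\bar a_i\ge(1+L)/(4y)$. By Lemma 2, $\sum\bar a_i\le3\ell$, so there are at most $12y\ell$ steps.

Let $H$ be the final sum and $D=\{H\ge1\}$. Let $V_i$ be $G$ filtered by the multiplier $\overline{\hat k_i}\,1_{S_i\cap D}/(H\sqrt{\bar a_i})$. Each $V_i(t)$ has variance at most one, and
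\[
G_D=\sum_i\sqrt{\bar a_i}\;k_i*V_i .
\]
For step $i$, choose a maximal family of disjoint translates $t_l-U'$. It has at most $1/|U'|\le NK^c$ members, and by maximality every $t-U'$ lies in some $t_l+B$. Consider the symmetric convex events
\[
\int_{t_l+B}(|V_i|-u_i)_+\le|U'|,\qquad u_i=c_0\sqrt{(1+L)\ell}.
\]
If they all hold, then $\|k_i*V_i\|_\infty\le u_i+1$. By Markov's inequality each fails with probability at most $K^ce^{-u_i^2/2}$. For a large absolute $c_0$ this is at most $1/2$, and the sum over $l$ is at most $Ne^{-10\ell}$. The sum over all steps is then at most $\delta|\Lambda|/2$. By R1, all the events hold with probability at least $e^{-\delta|\Lambda|}$. In that case
\[
\|G_D\|_\infty\le\sum_i2u_i\sqrt{\bar a_i}\le4c_0\sqrt{y\ell}\sum_i\bar a_i\le12c_0\sqrt{y\ell^3}.
\]
\eop

\emph{Lemma 4}: Let $Z$ be standard Gaussian in $\mathbb R^n$. Let $V$ be an independent standard Gaussian vector conditioned on a symmetric convex set of probability $e^{-b}$. Then $\E|V|^2\le n$, and for $\sigma>0$,
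\[
I(V;\sigma V+Z)\ge\frac n2\log(1+\sigma^2)-b-\sqrt{bn}.
\]

\emph{Proof}: By R1 applied to balls, $v=\E|V|^2/n\le1$. The differential entropy of $V$ equals $\frac n2(\log2\pi+v)-b$, and it is at most $\frac n2\log(2\pi ev)$. Hence $(1-v)^2/2\le v-1-\log v\le2b/n$. So the entropy is at least $\frac n2\log(2\pi e)-b-\sqrt{bn}$. Apply the entropy power inequality.\eop

\emph{Proof of the lower bounds}: Take $\Lambda=\Lambda_T^-$, and note that $\Omega_S/T\subset\Omega$ for $S\subset\Lambda$ and large $T$.

For Theorem 2, use Lemma 3 with $y=8\lambda$. By Lemma 1b and the definition of the profile, $|D|\ge(1-\delta-o(1))|\Lambda|$. Transmit $\sqrt s\,G_D$, conditioned on the event of Lemma 3, and apply Lemmas 4 and 1a.

For Theorem 1, let $J=\lfloor\log\lambda_\Omega(\delta)\rfloor$ with $\delta$ uniform on $(0,1)$. For $j\ge1$, let $D_j$ be given by Lemma 3 with parameters $7e^j$ and $e^{-j}$. Then $D_j=\Lambda$ for large $j$. Let $J'(f)$ be the least $j$ with $f\in D_j$. For uniform $f\in\Lambda$, Lemma 1b gives
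\begin{equation}\label{tail}
\Pr\{J'>j\}\le\Pr\{J\ge j\}+e^{-j}+o(1).
\end{equation}
By Anderson's inequality, the event $\|G_{\{J'=j\}}\|_\infty^2\le ce^jj^3$ has probability at least $\exp(-e^{-j}|\Lambda|)$. Condition each of these independent components on its event, and multiply it by $\sigma_j$, where
\[
\sigma_j^2=s\min\{1,re^{-j}j^{-7}/c\}.
\]
For large $c$ the sum meets both constraints, because $\sum j^{-2}<\infty$. Lemma 4 gives $C(\Lambda)\ge\E\phi(J')-c$, where $\phi(j)=\log(1+\sigma_j^2)$. Now $0\le\phi(j)-\phi(j+1)\le6$, and these differences are summable. Summation by parts and (\ref{tail}) give $C/W\ge\E\phi(J+1)-c$. Finally,
\[
\phi(J+1)\ge\log\big(1+s\min\{1,r/\lambda_\Omega(\delta)\}\big)-c\log(2+J).
\]
\eop

\subsection{Pulse Optimization}
For the converse we must show that a large index forces high peaks. We do so through sparse random spike trains filtered to a set $S$. Many spikes can contribute a little each to the value at a given time. A second pulse optimization splits the spectrum into parts on each of which a single spike dominates.

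Put $\eta=10^{-3}$. In this subsection $\lambda\ge\lambda_0$, where $\lambda_0$ is a large absolute constant, and $\ell=\log\lambda$. Points are \emph{$\Delta$-separated} if no difference of two of them lies in $\Delta$.

\emph{Lemma 5}: Let $\omega$ be an even, finitely supported probability weight on $\mathbb Z$ with $\omega\le1/(\eta N)$. There are an even function $b:\mathbb Z\to[0,1]$, a set $\Theta\subset\T$ and a symmetric set $\Delta\subset\T$ with
\[
\gamma\triangleq\sum\omega b\ge e^{-c\ell^2},\qquad|\Delta|\le e^{c\ell^2}/N,
\]
such that $R(t)=\gamma^{-1}\sum_f\omega(f)b(f)\mathrm e(ft)$ has the following properties.
\begin{itemize}
\item[a)] $\int_{\T\setminus\Theta}(\cosh(\lambda R)-1)\le e^{c\ell^2}/N$.
\item[b)] For $\Delta$-separated points $\tau_i\in\Theta$, $\ \sum_i|R(\tau_i)|\le\max_i|R(\tau_i)|+\eta$.
\end{itemize}

\emph{Proof}: For any $b$, Parseval's identity gives $\int R^2\le1/(\eta\gamma N)$. Since $\cosh u-1\le u^2$ for $|u|\le1$, the set $\{|R|\le1/\lambda\}$ makes an acceptable contribution to a).

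Let $R_\omega=\sum\omega(f)\mathrm e(ft)$ and $U=\{|R_\omega|>1/\lambda\}$. If $|U|\le e^{-\lambda}/N$, take $b=1$ and $\Theta=\Delta=\emptyset$. Assume now that $|U|>e^{-\lambda}/N$.

\emph{1) The optimal pulse.} Write $\|\cdot\|_\omega$ and $\langle\cdot,\cdot\rangle_\omega$ for the norm and inner product of $L_2(\omega)$. Put $L_0=c_0\ell^2$, with $c_0$ a large absolute constant. Maximize
\begin{equation}\label{opt}
\|\hat k\|_\omega^2\,(L+L_0)^{-4\ell}
\end{equation}
over $L\ge0$ and real $k$ with $\|k\|_1\le1$ and $\|k\|_\infty\le Ne^L$. The pulse $\sgn(R_\omega)1_U/|U|$ is feasible with $L=\lambda$, and its transform has norm at least $1/\lambda$. Since $\|\hat k\|_\omega\le1$, only bounded $L$ matter, and a maximizer $(k,L)$ exists by weak-$*$ compactness. Take $b=|\hat k|^2$ and $\Theta=\{|R|>1/\lambda\}$. Comparison with the feasible pulse gives $\gamma=\|\hat k\|_\omega^2\ge e^{-c\ell^2}$, and a) follows.

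\emph{2) The set $\Delta$.} Let $x=k*R_\omega$, $\beta=1/(6\lambda)$ and $B=\{|x|\ge\beta\gamma\}$. Since $\int kx=\gamma$, we have $|B|>0$. By Cauchy--Schwarz, the transform of $\sgn(x)1_B/|B|$ has squared norm at least $\beta^2\gamma$. This pulse is feasible with $L_B=\max\{0,-\log(N|B|)\}$. Since $\beta^2\ge2^{-4\ell}$, optimality gives $L+L_0\le2(L_B+L_0)$. Parseval's identity gives $N|B|\le1/(\eta\beta^2\gamma)$. Consequently
\[
|B|^2\|k\|_\infty\le e^{L_0}\max\{1,N^2|B|^2\}/N\le e^{c\ell^2}/N .
\]
Define
\[
\Delta=\{\tau:\ |B\cap(B+\tau)|\,\|k\|_\infty>\lambda^{-7}\}.
\]
As $\int|B\cap(B+\tau)|\,d\tau=|B|^2$, this set has the required measure. The count is the one behind Ruzsa's triangle inequality \cite{TV}.

\emph{3) Parts of the optimal pulse resemble the whole.} For $E\subset\T$ put
\[
\pi=\int_E|k|,\qquad u=\hat k/\sqrt\gamma,\qquad v=\widehat{k1_E}/\sqrt\gamma,\qquad\theta=2\ell/L_0 .
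\]
If $\pi>0$, the pair $(k1_E/\pi,\ L+\log(1/\pi))$ is feasible in (\ref{opt}). Hence
\begin{equation}\label{part}
\|v\|_\omega\le\pi\big(1+\log(1/\pi)/L_0\big)^{2\ell}\le\pi^{1-\theta}.
\end{equation}
Taking $E=\T$ shows that $\|k\|_1=1$. Applying (\ref{part}) to the complement of $E$ gives
\[
\mathrm{Re}\langle v,u\rangle_\omega\ge1-\|u-v\|_\omega\ge1-(1-\pi)^{1-\theta}\ge(1-\theta)\pi .
\]
Therefore $\|v-\pi u\|_\omega^2\le\pi^2(\pi^{-2\theta}-1+2\theta)$. For large $c_0$ it follows that
\begin{equation}\label{reg}
\|v-\pi u\|_\omega\le\eta\pi/8\qquad\text{whenever }\pi\ge1/(4\lambda^2).
\end{equation}

\emph{4) Proof of b).} We have
\[
R(\tau)=\gamma^{-1}\int k(z)x(z+\tau)\,dz=\langle\mathrm e(f\tau)u,u\rangle_\omega .
\]
For $\tau\in\Theta$ take $E=B-\tau$. Restricting the integral to $E$ changes it by at most $\beta$, so $|R(\tau)-\langle\mathrm e(f\tau)u,v\rangle_\omega|\le\beta$. Thus $\|v\|_\omega\ge1/(2\lambda)$, and (\ref{part}) gives $\pi\ge1/(4\lambda^2)$. By (\ref{reg}), $(1-\pi)|R(\tau)|\le\beta+\eta\pi/8$. As $\beta\le|R(\tau)|/6$,
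\begin{equation}\label{small}
|R(\tau)|\le3\eta\pi/4\qquad\text{if }\pi\le2/3 .
\end{equation}
For separated points $\tau_i\in\Theta$, the sets $B-\tau_i$ have pairwise intersections of $|k|$-measure at most $\lambda^{-7}$. Any $m$ of them therefore satisfy $\sum\pi_i\le1+m^2\lambda^{-7}$. Since each $\pi_i\ge1/(4\lambda^2)$, the value $m=\lfloor9\lambda^2\rfloor$ is impossible. So there are fewer points than this, and $\sum_i\pi_i<4/3$. At most one $\pi_i$ exceeds $2/3$, and by (\ref{small}) the other points contribute at most $\eta$.\eop

Now let $S$ have size $N$ and index $\lambda(S)\ge\lambda$. Start with the weight $1_S/N$. While the remaining weight has mass above $\eta$, normalize it, apply Lemma 5, and remove the fraction $b(f)$ of it at each $f$. This produces masses $p_j\ge e^{-c\ell^2}$ and probability weights $\omega_j$, $1\le j\le q$, with
\begin{equation}\label{split}
\sum_{j=1}^qp_j\omega_j\le1_S/N,\qquad p_0\triangleq1-\sum_{j=1}^qp_j\le\eta .
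\end{equation}
Each kernel $R_j=\sum\omega_j(f)\mathrm e(ft)$ satisfies a) and b) with sets $\Theta_j,\Delta_j$. Put $R_0=0$, $\Theta_0=\emptyset$ and $\Delta=\bigcup\Delta_j$. Let $M=e^{c_1\ell^2}$, where the absolute constant $c_1$ is so large that $M$ exceeds each of
\[
q,\qquad N|\Delta|,\qquad 64e\sum_{j\ge1}\frac1{p_j},\qquad N\max_j\int_{\T\setminus\Theta_j}(\cosh(\lambda R_j)-1).
\]
Assume $N\ge M^2$, and set
\[
n=\lfloor N/M^2\rfloor,\qquad\kappa=\lfloor\lambda/(300\log M)\rfloor .
\]
Take independent uniform times $t_1,\dots,t_n$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. Let $I$ be the set of $i$ such that $t_i-t_l\notin\Delta$ for all $l\ne i$. Define
\begin{equation}\label{train}
\mu=\sum_{i=1}^n\sigma_i\delta_{t_i},\qquad Q=\sum_jp_jR_j,\qquad y(t)=\sum_{i\in I}\sigma_iQ(t-t_i).
\end{equation}
The waveform $y$ has height about one at a typical spike. The next lemma shows that it rarely reaches this height. The sampling step in its proof is in the spirit of the fingerprints of Kleitman and Winston \cite{KW}.

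\emph{Lemma 6}: For every $t$, $\ \E\cosh(\kappa y(t))\le5e^{0.97\kappa}$.

\emph{Proof}: For a uniform signed point $\xi=(\sigma,\tau)$ let
\[
\Gamma(\xi)=\{j:\ \tau\in\Theta_j,\ \sigma R_j(\tau)\ge1/2\},
\]
and write $p(\Gamma)=\sum_{j\in\Gamma}p_j$. By (\ref{split}), $\int R_j^2\le1/(Np_j)$ for $j\ge1$. So the event $\mathcal V_0=\{\Gamma(\xi)\ne\emptyset\}$ has probability at most $M/N$.

\emph{1) Use of the index.} Let $\mathcal V\subset\mathcal V_0$ have positive probability, and let $\Gamma_{\mathcal V}$ be the set of $j$ with $\Pr\{j\in\Gamma(\xi)\mid\mathcal V\}\ge3/4$. We claim that
\begin{equation}\label{cost}
\Pr(\mathcal V)\le(M/N)\,e^{-\lambda p(\Gamma_{\mathcal V})/64}.
\end{equation}
This is clear if $\Gamma_{\mathcal V}$ is empty. Otherwise define a pulse $h$ by $\int h\psi=\E[\sigma\psi(\tau)\mid\mathcal V]$ for all bounded $\psi$. Then $\|h\|_1\le1$ and $\|h\|_2^2\le1/\Pr(\mathcal V)$. For $j\in\Gamma_{\mathcal V}$ we have $\int hR_j\ge\frac38-\frac14=\frac18$. So by (\ref{split}) and Cauchy--Schwarz, $\gamma\triangleq\gamma_S(h)\ge p(\Gamma_{\mathcal V})/64$. The hypothesis $\lambda(S)\ge\lambda$ gives $\|h\|_2^2\ge N\gamma e^{\lambda\gamma-1}$, and (\ref{cost}) follows.

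\emph{2) Near-partitions are rare.} Let $\xi_1,\dots,\xi_\alpha$ be independent, with $1\le\alpha\le q$. Let $\mathcal A_\alpha$ be the event that the sets $\Gamma(\xi_i)$ are nonempty, disjoint and of total mass at least $15/16$. Independently draw $j_1,\dots,j_\kappa$ from the law $p$. Call a draw \emph{successful} if it lies in exactly one $\Gamma(\xi_i)$. Given $\mathcal A_\alpha$, all draws succeed with probability at least $(15/16)^\kappa$.

To bound the probability of these successes from above, condition only on $\xi_i\in\mathcal V_0$ for all $i$. Reveal the draws one at a time, together with the values of $i$ for which each draw lies in $\Gamma(\xi_i)$. Given the history, the $\xi_i$ are independent, each conditioned on some $\mathcal V_i\subset\mathcal V_0$. Call the history \emph{decided} if $\sum_ip(\Gamma_{\mathcal V_i})\ge1/2$.

Among independent events of probability at most $3/4$ each, exactly one occurs with probability at most $3/4$. Indeed, by multilinearity it suffices to check the probabilities $0$ and $3/4$. After an undecided history, the next draw avoids every $\Gamma_{\mathcal V_i}$ with probability at least $1/2$, so it succeeds with probability at most $7/8$.

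For fixed $j_1,\dots,j_l$ there are at most $\alpha^l\le M^l$ histories in which all draws succeed. By (\ref{cost}), each decided one has unconditional probability $\prod_i\Pr(\mathcal V_i)\le(M/N)^\alpha e^{-\lambda/128}$. Hence
\[
\Pr(\mathcal A_\alpha)\le\Big(\frac MN\Big)^\alpha\Big(\frac{16}{15}\Big)^\kappa\Big[\Big(\frac78\Big)^\kappa+\kappa M^\kappa e^{-\lambda/128}\Big]\le2\Big(\frac MN\Big)^\alpha e^{-\kappa/15}.
\]

\emph{3) Conclusion.} Take $\xi_i=(\sigma_i,t-t_i)$. By Lemma 5b the sets $\Gamma(\xi_i)$, $i\in I$, are disjoint. Let $\mathcal A$ be the event that their total mass is at least $15/16$. A union bound gives
\[
\Pr(\mathcal A)\le\sum_{\alpha=1}^q\binom n\alpha\Pr(\mathcal A_\alpha)\le6e^{-\kappa/15}.
\]
Write $y(t)=y_1+y_0$, where $y_1$ collects the terms $p_j\sigma_iR_j(t-t_i)$ with $t-t_i\in\Theta_j$. By Lemma 5b, part $j$ contributes at most $p_j(1+\eta)$ to $y_1$. It contributes at most $p_j(\frac12+\eta)$ if $j$ lies in no $\Gamma(\xi_i)$ with $i\in I$. So $y_1\le1+\eta$ always, and $y_1\le1+\eta-\frac1{32}$ outside $\mathcal A$. Therefore
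\[
\E e^{2\kappa y_1}\le7e^{2\kappa(1+\eta-1/32)}.
\]
The set $I$ does not depend on the signs, and $2\kappa\le\lambda$. Jensen's inequality over $j$, averaging over the signs, and Lemma 5a give $\E e^{2\kappa y_0}\le(1+M/N)^n\le e$. The lemma follows from Cauchy--Schwarz and the symmetry of the signs.\eop

\subsection{Capacity Upper Bound}
Lemma 6 implies that many spike trains remain distinguishable after filtering to $S$. A Gaussian signal must then correlate strongly with one of them.

\emph{Lemma 7}: In the setting of Lemma 6, let $S\subset\Lambda$. There is a finite family $\mathcal F$ of trains of $n$ signed unit spikes such that
\[
\sum_{f\in\Lambda}|\hat\mu(f)|^2\le10n|\Lambda|\quad(\mu\in\mathcal F),\qquad
\E\max_{\mu\in\mathcal F}\int G_S\,d\mu\ge\frac n{c\ell}\sqrt{\frac{\lambda N}{|\Lambda|}} .
\]

\emph{Proof}: Call the train in (\ref{train}) \emph{typical} if
\[
\int\cosh(\kappa y)\le50e^{0.97\kappa},\qquad N\|y\|_2^2\le10n,\qquad\sum_\Lambda|\hat\mu|^2\le10n|\Lambda|,\qquad\int y\,d\mu\ge0.99n .
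\]
By Markov's inequality each of the first three conditions fails with probability at most $0.1$; here we use Lemma 6 and $0\le\hat Q\le1_S/N$. For the fourth, $\int y\,d\mu$ equals $|I|Q(0)$ plus cross terms whose sum has second moment at most $2n^2/N$. Also $Q(0)\ge1-\eta$ and $\E(n-|I|)\le n^2|\Delta|\le n/M$. So the fourth condition also fails with probability at most $0.1$, and a train is typical with probability at least $1/2$.

Put $d(\mu,\mu')^2=N^{-1}\sum_S|\hat\mu-\hat\mu'|^2$. Fix a typical $\mu$, with waveform $y$, and let $\mu'$ be a random train. If $d(\mu,\mu')\le\sqrt n/400$, then
\[
\int y\,d\mu'\ge0.99n-\sqrt{10n}\;d(\mu,\mu')\ge0.98n .
\]
By Chernoff's bound this has probability at most $(50e^{-0.01\kappa})^n\le e^{-\kappa n/200}$. A maximal family $\mathcal F$ of typical trains at mutual distance above $\sqrt n/400$ therefore has at least $\frac12e^{\kappa n/200}$ members. The variables $\int G_S\,d\mu$ have $L_2$ distances $d(\mu,\mu')\sqrt{N/|\Lambda|}$. Apply R3 and $\kappa\ge\lambda/(c\ell^2)$.\eop

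For a multiplier $a$ with $a(-f)=\overline{a(f)}$, let $aG$ denote $G$ filtered by $a$. Define the width
\[
w(a)=\E\sup\{\langle x,aG\rangle:\ x\in\mathcal E_\Lambda,\ \|x\|_\infty\le1\}.
\]
It is sublinear and depends only on $|a|$. It is increasing in $|a|$, by Jensen's inequality after adding an independent Gaussian signal. Also $w(1_S)\le\sqrt{|S|/|\Lambda|}$, since $\|x\|_2\le1$.

The next proof uses the polynomial filter from Pisier's $K$-convexity inequality \cite{Pisier}. Because $n$ is proportional to $N$, the filter costs powers of $\log\lambda$ in place of the logarithm of the dimension.

\emph{Lemma 8}: Let $\lambda\ge1$, $S\subset\Lambda$ and $\lambda(S)\ge\lambda$. If $|S|$ is large enough in terms of $\lambda$, then
\[
w(1_S)\le c\lambda^{-1/2}\log^4(2\lambda).
\]

\emph{Proof}: We may assume $\lambda\ge\lambda_0$. Put $\ell=\log\lambda$. Let $S'\subset S$ with $|S'|\ge\lambda_0|S|/\lambda$. By (\ref{mono}), Lemma 7 applies to $S'$ with $\lambda|S'|/|S|$ in place of $\lambda$, and with $n\ge|S|e^{-c\ell^2}$.

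Let $\Phi(G_{S'})$ be the projection onto $\mathcal E_\Lambda$ of $\mu/n$, where $\mu\in\mathcal F$ attains the maximum. Then $|\langle x,\Phi\rangle|\le\|x\|_\infty$ for $x\in\mathcal E_\Lambda$, and $\|\Phi\|_2^2\le10|\Lambda|/n$. Let $\Phi=\sum_{k\ge0}\Phi_k$ be its Hermite expansion. With $G'$ an independent copy of $G$,
\[
P_\rho\Phi\triangleq\E_{G'}\Phi\big(\rho G_{S'}+\sqrt{1-\rho^2}\,G'_{S'}\big)=\sum_k\rho^k\Phi_k .
\]
Bernstein's inequality gives $|\psi'(0)|\le2m\max_{[-1/2,1/2]}|\psi|$ for polynomials $\psi$ of degree at most $m$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2m$, with $\int\psi\,d\nu=\psi'(0)$ for all such $\psi$. Thus
\[
\int P_\rho\Phi\,d\nu(\rho)=\Phi_1+\sum_{k>m}\nu_k\Phi_k,\qquad|\nu_k|\le2m2^{-m}.
\]
Taking $m=\lceil c\ell^2\rceil$ and using the orthogonality of the $\Phi_k$, we obtain
\begin{equation}\label{lin}
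\E\sup_{x\in\mathcal E_\Lambda,\ \|x\|_\infty\le1}\langle x,\Phi_1\rangle\le2m+2m2^{-m}\sqrt{10|\Lambda|/n}\le c\ell^2\sqrt{|\Lambda|/|S|}.
\end{equation}
The map $\Phi_1$ is linear. Averaging its conjugates by time shifts gives a multiplier $a$ supported on $S'$. By shift invariance and convexity, $w(a)$ obeys the bound (\ref{lin}). The averaging preserves the trace, so
\[
\frac1{|\Lambda|}\sum_{S'}a(f)=\E\langle G_{S'},\Phi_1\rangle=\E\langle G_{S'},\Phi\rangle\ge\frac{|S'|}{c\ell}\sqrt{\frac{\lambda}{|S||\Lambda|}} .
\]
Replace $a$ by $|a|/\max|a|$. We have found an even function $a:S'\to[0,1]$ whose mean $\bar a>0$ satisfies $w(a)\le c\ell^3\lambda^{-1/2}\bar a$.

Use these functions in the covering procedure from $S$, until the remaining set $S'$ has size below $\lambda_0|S|/\lambda$. Then $1_S\le\sum a_i+1_{S'}$. By Lemma 2, $w(1_S)\le c\ell^4\lambda^{-1/2}+\sqrt{\lambda_0/\lambda}$.\eop

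The last lemma is an entropic form of Urysohn's inequality.

\emph{Lemma 9}: Let $X$ be feasible for $C(\Lambda)$, let $D\subset\Lambda$ be nonempty, and put $p=|D|/|\Lambda|$. Then
\[
\frac2{|\Lambda|}I(X_D;X_D+G_D)\le p\min\Big\{\log\Big(1+\frac sp\Big),\ 2\log\Big(1+\frac{\sqrt{rs}\,w(1_D)}p\Big)\Big\}.
\]

\emph{Proof}: The first bound comes from the AP constraint. For the second, put $n=|D|$ and scale the output to $V=\sqrt{|\Lambda|}\,X_D+Z$, with $Z$ standard Gaussian in $\mathbb R^n$. Every coupling of $V$ with a standard Gaussian $Z'$ has $\E\langle V,Z'\rangle\le b\triangleq n+|\Lambda|\sqrt{rs}\,w(1_D)$. Apply R4 to $tV$ and expand both sides. This gives $I(X_D;V)\le tb-n-n\log t$ for every $t>0$. Take $t=n/b$.\eop

\emph{Proof of the upper bounds}: Take $\Lambda=\Lambda_T^+$. For a fixed mask $\Omega'\subset\Omega$, let $S$ be the set $\Lambda_T^-$ formed from $\Omega'$. Then $|S|/|\Lambda|\to|\Omega'|/|\Omega|$. By (\ref{mono}) and Lemma 1b, $\lambda(S)\ge\lambda(\Omega')/4$ for large $T$. Since $|S|\to\infty$, Lemma 8 applies. Also, the mutual information is at most the sum of the mutual informations over any partition of $\Lambda$, because the noise components are independent.

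For Theorem 2, choose $\Omega'$ of proportion at least $\delta$ and index at least $\lambda/2$. Use the second bound of Lemma 9 on $S$, together with $\log(1+u)\le u$. Use the first bound on $\Lambda\setminus S$, noting that $p\log(1+s/p)$ increases with $p$.

For Theorem 1, fix $m$ and let $J_m=\min\{J,m\}$, with $J$ as in Sec.~II-A. For $1\le j\le m$ with $\Pr\{J\ge j\}>0$, there are masks in $\Omega$ of index at least $e^j/2$ whose proportion is at least $\Pr\{J\ge j\}$, up to an arbitrarily small error. Let $S_j$ be the corresponding frequency sets. Going down from the largest $j$, choose disjoint sets $D_j\subset S_j$, and let $D_0$ be the rest of $\Lambda$. We can do this so that $p_j=|D_j|/|\Lambda|$ is arbitrarily close to $\Pr\{J_m=j\}$. By Lemma 8, $w(1_{D_j})\le c(1+j)^4e^{-j/2}$ for $0\le j\le m$. Lemma 9 gives
\[
C(\Lambda)\le\sum_{j=0}^mp_j\Big[\log\big(1+s\min\{1,re^{-j}\}\big)+2\log\frac1{p_j}+c\log(2+j)\Big].
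\]
Since $\sum_{j\ge0}(2+j)^{-2}<1$, we have $\sum p_j\log(1/p_j)\le2\sum p_j\log(2+j)$. Let $T\to\infty$, remove the small errors, and let $m\to\infty$. Lemma 1a and $e^J\le\lambda_\Omega(\delta)<e^{J+1}$ complete the proof.\eop

\section{Capacity Bounds for Specific Masks}
Consider $k$ bands of width $1/2$ centered at distinct positive integers, together with their mirror images, so that $|\Omega|=k$.

1) \emph{Leakage is essential.} Let the centers form a Golomb ruler, which means that their pairwise sums are distinct. Such a ruler exists in $[1,ck^2]$ \cite{ET}. By (\ref{span}) and (\ref{pen}),
\[
\Pi\le(1+o(1))\log\log k .
\]
Now let $g$ be an in-band pulse, with positive-frequency part $g_+$ supported on $\Omega_+$. For every $f$ we have $|\Omega_+\cap(f-\Omega_+)|\le2$. Cauchy--Schwarz gives $\|g_+\|_4^4=\|\hat g_+*\hat g_+\|_2^2\le2\|g_+\|_2^4$. By H\"older's inequality, $\|g\|_2\le c\|g\|_1$. So the first factor in (\ref{index}) is at least $k/c$. Nyquist-rate PAM with any in-band pulse thus has PAPR at least $k/c$, while the true power penalty $e^\Pi$ is at most $(\log k)^{1+o(1)}$.

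2) \emph{Polynomial penalties.} Fix $d\ge1$ and let $m\to\infty$; constants in this example depend on $d$. For each $d$-element set $\Gamma\subset\{1,\dots,m\}$ put $a_\Gamma=\sum_{j\in\Gamma}4^j$. Take the $k=\binom md$ centers $ma_\Gamma$.

With $\varphi$ as in Lemma 1, the pulse $\varphi(t)\prod_{j\le m}(1+\cos2\pi m4^jt)$ has unit $L_1$ norm and energy at most $(3/2)^m$. Its transform is at least $2^{-d-1}$ on $\Omega$. Hence $\lambda_\Omega(\delta)\le c(m+\log(1/\delta))$.

Conversely, take any pulse with $\|g\|_1=1$, and write $E_\Omega(g)=k\gamma$ and $\|g\|_2^2=k\gamma e^L$. Let $x$ be its in-band part divided by $k\sqrt\gamma$. As in (\ref{level}), $|x|>\sqrt\gamma/2$ on a set of measure at least $e^{-L}/(4k)$. Write $x=2\,\mathrm{Re}\sum x_\Gamma(t)\mathrm e(ma_\Gamma t)$, with envelopes bandlimited to $[-\frac14,\frac14]$. The function $\sum|x_\Gamma|^2$ has integral and supremum at most $1/k$. For even $p\le m$, only exact relations among the $a_\Gamma$ contribute to $\int x^p$. Bonami's inequality \cite{Bonami} states that $\|\psi\|_p\le cp^{d/2}\|\psi\|_2$ for polynomials with frequencies $\pm a_\Gamma$. Therefore
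\[
\int x^p\,dt=\int\!\!\int_0^1\Big(2\,\mathrm{Re}\sum x_\Gamma(t)\mathrm e(a_\Gamma\theta)\Big)^pd\theta\,dt\le(cp^d/k)^{p/2}.
\]
Let $p$ be the least even integer above $L+\log4k$. If $p\le m$, we obtain $\gamma\le cp^d/k\le cp/m$. If $p>m$, then $\gamma\le p/m$ trivially. Thus $\lambda(\Omega)\ge m/(c\log m)$, and (\ref{pen}) gives
\[
\Pi=\frac1d\log k+O(\log\log k).
\]

\emph{Remark}: For $d=1$ the centers again form a Golomb ruler. The two examples then have the same coincidences $f_1+f_2=f_3+f_4$ among their centers, yet one power penalty is $k^{1+o(1)}$ and the other is at most $(\log k)^{1+o(1)}$. Counting such coincidences cannot determine the penalty.

\section{Conclusion}
For every finite union of bands in white Gaussian noise, the cost of a PP or PAPR constraint is governed by the pulse optimization (\ref{index}), applied to the mask and its parts. The error is doubly logarithmic in the profile. Pulse design therefore limits all inputs, provided that the pulse is allowed to leak at a logarithmic price.

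We have not optimized the constants, and for one band Theorem 1 only recovers a finite gap. We do not know whether its error term can be replaced by an absolute constant, or how efficiently the profile can be computed.

\end{document}
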